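# One Random Shift Is Not Enough for Learning-Augmented Contract Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract scheduling turns an algorithm that needs its time budget in advance into one that can be interrupted. The best known randomized schedules, with or without a predicted interruption time, are obtained by shifting one monotone *contract function* by one uniform random number. For the related problem of online bidding, strategies of this form are known to lose nothing. We ask whether the same holds for contract scheduling, and show that it fails for every robustness $R$ above the minimum $R^*\approx2.455$: the consistency of contract functions is bounded away from the optimum. Every Pareto-optimal schedule must, with positive probability, place a contract of one run strictly inside a contract of an independent run, and a contract function never does so. We also prove that the delay-equation schedule of Zaakour et al. is feasible for all $R>R^*$, which had only been checked numerically, and that it solves their contract-function program exactly for $R\le2.58$. Finally, we give an explicit schedule that improves on their tradeoff for every $R>R^*$.

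## 1 Introduction

A system that may be stopped at any moment must hold a useful answer at all times. Many algorithms, however, are *contract* algorithms: they receive a time budget at the start and return nothing until it is spent. Russell & Zilberstein (1991) proposed running such an algorithm repeatedly with growing budgets. An interruption at time $T$ is then answered by the longest contract completed so far, whose length under schedule $X$ is denoted by $\ell(X,T)$.

The *acceleration ratio* of a randomized schedule is $\sup_T T/\mathbb E[\ell(X,T)]$. The best deterministic ratio is 4, and the best randomized ratio is
$$R^*=\min_{x>0}\Phi(x)\approx2.455,\qquad \Phi(x)=\frac{x}{(1-e^{-x})^2}$$
(Angelopoulos, 2015; Zaakour et al., 2026). When a prediction $\widehat T$ is available, this worst-case ratio is called *robustness*, and the ratio at $T=\widehat T$ is called *consistency*.

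The best known tradeoff between the two is due to Zaakour et al. (2026). Their schedules complete contract $i$ at time $B(i+\lambda)$, where $B$ is a nondecreasing *contract function* and $\lambda$ is uniform in $[0,1]$. This representation comes from online bidding. There, every randomized strategy is matched in both consistency and robustness by a shifted function (Degryse et al., 2026, Theorem 2). Zaakour et al. remark that the proof does not transfer to contracts. We ask whether the statement does: *is one random shift enough to reach the Pareto frontier of contract scheduling?*

### 1.1 Contribution

The answer is negative for every $R>R^*$. We show that two independent runs of an optimal or nearly optimal schedule must contain nested contracts with probability bounded away from zero (Theorem 3). Runs of a contract function interlace, so the whole class is separated from the frontier (Corollary 4).

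We then examine the best known contract function, which is defined by a delay differential equation. Its guarantee $\chi(R)$ was conditional on the solution being increasing, and for $R<2.65$ no schedule was proved to attain it. We prove this assumption for all $R>R^*$ (Theorem 5). For $R\le2.58$, we show that the function is an exact optimum of the program used to design it (Theorem 6). Last, we turn it into an explicit $R$-robust schedule with consistency strictly below $\chi(R)$, for every $R>R^*$ (Theorem 7).

The separation rests on an exchange. Consider two runs that complete a contract at almost the same moment, where only the later run still relies on that contract at time $\widehat T$. Swapping their pasts lengthens the contract that matters at $\widehat T$, and harms robustness only in a short time window. We show that the Lagrange multiplier of the robustness constraints has no atoms, so a short window is almost free. For the delay equation, we derive an identity that replaces its sign-changing kernel by one that is nonnegative, or nearly so.

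### 1.2 Further Related Work

Angelopoulos & Kamali (2023) determined the deterministic consistency–robustness frontier. Guo et al. (2026) study average-case objectives and the measure $\mathbb E[T/\ell]$ without predictions. Shifted functions were introduced for online bidding by Degryse et al. (2026) and Lee et al. (2026). Our proof of Theorem 6 is a dual certificate, in the spirit of the lower bound of Degryse et al.

Contract functions resemble the hull functions of Aubry & Le Daeron (1983), which describe chains with nearest-neighbor interactions because minimizers can be uncrossed. In our setting, the value of a contract depends on three consecutive completion times, and uncrossing can be harmful. Friesecke (2018) gives a related failure of one-parameter solutions in multi-marginal transport. We use these works only as analogies.

## 2 Schedules and Contract Functions

Throughout, $R>R^*$, and time is scaled so that $\widehat T=1$.

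A *run* is a closed set $Z\subseteq[0,\infty]$ containing $0$ and $\infty$. Its *contracts* are the bounded components $(a,c)$ of the complement, and $\ell(Z,T)$ is the largest length of a contract with $c\le T$, or $0$ if there is none. A *record* is a contract strictly longer than all earlier ones. A bounded window contains finitely many contracts above any positive length. Hence $\ell(Z,\cdot)$ is right-continuous, is a step function where it is positive, and jumps exactly when a record ends.

A *schedule* $X$ is a random run, and $m_X(T)=\mathbb E[\ell(X,T)]$. The schedule is *$R$-robust* if $m_X(T)\ge T/R$ for all $T$, and its consistency is $1/m_X(1)$. Let $C^*(R)$ be the infimum of the consistency over $R$-robust schedules. A schedule attaining it is *optimal*. Restricting runs to the usual bi-infinite sequences of increasing lengths does not change $C^*(R)$; see Appendix A.

A *contract function* is a nondecreasing $A:\mathbb R\to[0,\infty)$ with limits $0$ and $\infty$. The schedule $X_A$ has completion times $A(i+\lambda)$, $i\in\mathbb Z$, with $\lambda$ uniform on an interval of length one. Let $C_{\rm cf}(R)$ be the infimum of the consistency over $R$-robust schedules $X_A$. We impose no normalization here, so all rescalings are included.

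Put $\widetilde A(t)=\int_{t-1}^t(A(x)-A(x-1))\,dx$. Zaakour et al. design schedules through the following program over contract functions:
$$\max\ \widetilde A(0)\quad\text{subject to}\quad A\le R\widetilde A\ \text{ on }\mathbb R,\qquad A(0)=1.\tag{P}$$
By their Proposition 5 and its proof, if $A$ is feasible then $X_A$ is $R$-robust and $m_{X_A}(1)\ge\widetilde A(0)$.

**Definition 1.** *Two runs are* nested *if one has a contract $(a,c)$ and the other a contract $(a',c')$ with $a<a'<c'<c$. We write $\operatorname{nest}(X)$ for the probability that two independent runs of $X$ are nested.*

Every contract function has $\operatorname{nest}(X_A)=0$. Indeed, $A(t-1)<A(t'-1)$ forces $t<t'$, and hence $A(t)\le A(t')$.

## 3 The Limits of a Single Shift

### 3.1 Exchanging the past

The following lemma describes the basic operation.

**Lemma 2.** *Let $(u,a),(a,c)$ be records of $Z$, the second being its last record completed by time 1. Let $(u',a'),(a',c'),(c',d')$ be records of $Z'$ with $d'\le1$. Suppose that $u'\le u$ and $a'<a<c'<c$, and put $\eta=a-a'$.*

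*Exchange the part of $Z$ before $a$ with the part of $Z'$ before $a'$, so that $Z$ now runs $(a',c)$ and $Z'$ runs $(a,c')$. Then the change $D(T)$ in $\ell(Z,T)+\ell(Z',T)$ satisfies*
$$D(1)\ge\eta,\qquad D\ge-2\eta\ \text{ on }[c',c),\qquad D\ge0\ \text{ elsewhere}.\tag{1}$$

The loss has the same order as the gain, but it is confined to $[c',c)$. After the exchange, the two runs are nested.

### 3.2 Lower bound for contract functions

We now state the main result.

**Theorem 3.** *For every $R>R^*$, an optimal schedule exists. Moreover, there is $\delta(R)>0$ such that every $R$-robust schedule $X$ with consistency at most $C^*(R)+\delta(R)$ has $\operatorname{nest}(X)\ge\delta(R)$.*

*Proof sketch.* By compactness, it suffices to rule out an optimal schedule without nesting. We price its robustness constraints by a measure $w$ and show that $w$ has no atoms. This yields pairs of runs as in Lemma 2 with $w([c',c])<1/2$, for which the exchange is profitable. The tie $a=a'$ needs a separate perturbation. The proof is in Appendix B. □

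**Corollary 4.** *For every $R>R^*$, $C^*(R)<C_{\rm cf}(R)$.*

The corollary concerns the true performance of contract functions, with no regularity assumption. In particular, (P) is not an exact formulation of the scheduling problem for any $R>R^*$.

## 4 Solving and Improving the Contract-Function Program

### 4.1 Feasibility and optimality

We recall the function of Zaakour et al. (2026, Theorem 7). Let $\beta<\alpha$ be the roots of $\Phi(x)=R$, let $q=e^{-\alpha}$, and put
$$\Xi(x)=\alpha+\ln x+1+2q-q^2+x\big(\alpha q+(2-q)\ln x-2(2-q)\big).$$
They show that $\Xi$ is strictly concave on $[q,1/(2-q)]$, that $\Xi(q)>0$, and that
$$\psi:=\Xi\Big(\frac1{2-q}\Big)=\frac{2\alpha}{2-q}-2\ln(2-q)-(1-q)^2$$
is increasing in $\alpha$. Let $p$ be the largest point of this interval with $\Xi(p)\ge0$, and let $\tau=1+(\ln p)/\alpha\in(0,1)$. Both are continuous in $R$.

The function is
$$B(t)=e^{\alpha(t+\tau)}\ \ (t\le-\tau),\qquad B(t)=1\ \ (-\tau\le t\le0),\qquad B(t)=R\widetilde B(t)\ \ (t>0).$$
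The last condition is the integrated form of $B'(t)=R(B(t)-2B(t-1)+B(t-2))$. The guarantee of $B$ is
$$\frac1{\chi(R)}=\widetilde B(0)=\tau+\frac{1-(2-q)p}{\alpha}.$$

**Theorem 5.** *For every $R>R^*$, $B$ is a contract function and is feasible for (P).*

**Theorem 6.** *For $R^*<R\le2.58$, the value of (P) is exactly $1/\chi(R)$.*

*Proof sketch.* We subtract the $e^{\alpha t}$ mode and integrate the equation over a suitable step. For $q\ge1/6$, the resulting kernel is nonnegative. This gives both the monotonicity of $B$ and, with time reversed, a nonnegative dual solution. For $q<1/6$, the $e^{\alpha t}$ mode outweighs the negative part of the kernel. The proofs are in Appendix C. □

### 4.2 Upper bound

Draw $\lambda$ uniformly from $[-\frac12,\frac12)$. The *reflected schedule* $Y_\varepsilon$ has completion times
$$y_i=\begin{cases}B(i-\lambda)&\text{if }|\lambda|<\varepsilon\text{ and }i\le-2,\\ B(i+\lambda)&\text{otherwise.}\end{cases}$$

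**Theorem 7.** *Let $R>R^*$. For small $\varepsilon>0$, two explicit corrections turn $Y_\varepsilon$ into an $R$-robust schedule $Y$ with*
$$m_Y(1)\ge\frac1{\chi(R)}+\alpha pq\,\varepsilon^2-O(\varepsilon^3),$$
*where the implied constant depends only on $R$. In particular, $C^*(R)<\chi(R)$.*

*Proof sketch.* The reflection applies Lemma 2 to the runs with shifts $\pm s$. It gains $\Theta(\varepsilon^2)$ at time 1, and loses $O(\varepsilon^2)$ in a window of width $O(\varepsilon)$. Advancing the runs that complete a contract in this window repairs the loss at cost $O(\varepsilon^3)$. The proof is in Appendix C.4. □

## 5 Conclusion

One random shift is optimal for agnostic contract scheduling and for learning-augmented bidding. For learning-augmented contract scheduling, it is suboptimal at every $R>R^*$.

We have not determined $C^*(R)$. The gap $\delta(R)$ comes from compactness, and the explicit gain in Theorem 7 is small and has not been optimized. It remains open how large the gap is, and whether optimal schedules must nest at arbitrarily small times.

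## References

S. Angelopoulos. Further connections between contract-scheduling and ray-searching problems. In *IJCAI*, pp. 1516–1522, 2015.

S. Angelopoulos and S. Kamali. Contract scheduling with predictions. *J. Artif. Intell. Res.*, 77:395–426, 2023.

S. Aubry and P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D*, 8:381–422, 1983.

M. Degryse, I. Zaakour, C. Dürr, and S. Angelopoulos. The Pareto frontier of randomized learning-augmented online bidding. arXiv:2605.06106, 2026.

G. Friesecke. A simple counterexample to the Monge ansatz in multi-marginal optimal transport, convex geometry of the set of Kantorovich plans, and the Frenkel–Kontorova model. arXiv:1808.04318, 2018.

Guo et al. Are exponential schedules best on average? arXiv:2605.09781, 2026.

J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

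C. Lee, D. Lee, J. Lee, Y. Shin, and C. Yun. Optimal learning-augmented algorithm for online bidding. arXiv:2605.07349, 2026.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

S. J. Russell and S. Zilberstein. Composing real-time systems. In *IJCAI*, pp. 212–217, 1991.

I. Zaakour, M. Degryse, C. Dürr, V. Perchet, and S. Angelopoulos. Harnessing randomization in learning-augmented contract scheduling. arXiv:2612.43210, 2026.

## A Supplementary Material for Section 2

We give two ways of restoring robustness. Let $G$ be the randomly shifted geometric schedule with $m_G(T)\ge T/R^*$ for all $T$ (Angelopoulos, 2015), and let $\Delta=1/R^*-1/R>0$.

**Lemma 8 (Mixing).** *If $\nu\ge0$ and $m_Y(T)\ge(1/R-\nu)T$ for all $T$, there is an $R$-robust $Y'$ with $m_{Y'}(T)\ge m_Y(T)-\nu T/\Delta$ for all $T$.*

*Proof.* Run $G$ with probability $\nu/(\nu+\Delta)$, and $Y$ otherwise. Robustness follows by averaging, and the second bound from $m_Y(T)\le T$. □

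**Lemma 9 (Advancing).** *Let $0<z\le z'$, $\eta>0$ and $\pi=\mathbb P[\ell(Y,z'+\eta)>\ell(Y,z)]$. There is a schedule $Y'$ with*
$$m_{Y'}(T)\ge\begin{cases}m_Y(T)&T<z,\\ m_Y(T+\eta)-\eta\pi&z\le T\le z',\\ m_Y(T)-\eta\pi&T>z'.\end{cases}$$

*Proof.* On the event defining $\pi$, delete $[z,z+\eta]$ from the time axis. Each contract shrinks by at most $\eta$. For $T\ge z$, a contract that ended by $T+\eta$ now ends by $T$. Outside this event, change nothing; there $\ell(Y,T)=\ell(Y,T+\eta)$ for $T\in[z,z']$. □

**Equivalence of the models.** Given any run, keep only its records and execute them consecutively from time 0. If there is a last record, append longer contracts, and if there is no record, use doubling. These steps do not decrease $\ell$.

If there is a first record, of length $x$, split it into lengths $\dots,\nu x/4,\nu x/2,(1-\nu)x$ with $\nu<1/2$. The result is a bi-infinite increasing sequence whose $\ell$ is at least $1-\nu$ times the original. Lemma 8 and $\nu\to0$ show that both models have the same $C^*(R)$.

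## B Supplementary Material for Section 3

### B.1 Proof of Lemma 2

Before $c'$, the two values of $\ell$ are merely swapped.

From $c'$ on, the run $Z'$ loses at most $\eta$ on $[c',d')$. It loses nothing from $d'$ on, because its later records are intact.

On $[c',c)$, the run $Z$ holds a contract of length $a'-u'\ge(a-u)-\eta$, so it loses at most $\eta$. It gains at least $\eta$ on $[c,1]$ and loses nothing afterwards. Since $d'\le1$, adding the changes gives (1). □

### B.2 Properties of optimal schedules

Runs form a compact metric space under the Hausdorff metric of $[0,\infty]$. Schedules are its Borel probability measures, so they form a compact space under weak convergence.

**Lemma 10.** *If $X_n\to X$ weakly, then $m_X(T)\ge\limsup m_{X_n}(T)$ for each $T$, and $\operatorname{nest}(X)\le\liminf\operatorname{nest}(X_n)$. Consequently, an optimal schedule exists.*

*Proof.* Let $Z_n\to Z$. If contracts $(a_n,c_n)$ of $Z_n$ with $c_n\le T$ converge to a nonempty interval $(a,c)$, this interval is a contract of $Z$. So $\ell(\cdot,T)$ is bounded and upper semicontinuous.

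Conversely, each contract of $Z$ is a limit of contracts of $Z_n$. Nesting is defined by strict inequalities, so the nested pairs form an open set.

The portmanteau theorem gives both inequalities. The first shows that the $R$-robust schedules form a compact set on which $m_X(1)$ attains its maximum. □

**Lemma 11.** *Almost every run of an optimal schedule has the following properties.*

1. *If $\ell(Z,1)>0$, the records completed by time 1 are executed consecutively from time 0.*
2. *At each $s\in(0,1]$, the function $\ell(Z,\cdot)$ either jumps or is locally constant.*

*Proof.* Let $(a,c)$ be the last record completed by time 1, and let $b\le a$ be the total length of the earlier records. Execute those records consecutively from time 0, followed by $(b,c)$. This decreases $\ell$ nowhere and increases $\ell(Z,1)$ by $a-b$. By optimality, $a=b$ almost surely. This gives both claims when $\ell(Z,1)>0$.

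If $\ell(Z,1)=0$ and $1\in Z$, we could add the contract $(0,1)$, so this case has probability zero. If $\ell(Z,1)=0$ and $1\notin Z$, then $\ell$ vanishes until some time after 1. □

For $0<\epsilon<1$, let $\mathcal Y_\epsilon$ be the convex set of schedules $Y$ with $m_Y(T)\ge T/R$ for all $T\notin[\epsilon,1)$.

**Lemma 12.** *Let $X$ be optimal and $0<\epsilon<1$. There is a finite atomless measure $w$ on $[\epsilon,1]$, carried by $\{T:m_X(T)=T/R\}$, such that*
$$m_Y(1)-m_X(1)+\int(m_Y-m_X)\,dw\le0\qquad\text{for all }Y\in\mathcal Y_\epsilon.\tag{2}$$

*Proof.* Let $T_j=\epsilon+j(1-\epsilon)/n$. If $Y\in\mathcal Y_\epsilon$ satisfies $m_Y(T_j)\ge T_{j+1}/R$ for $0\le j<n$, then $Y$ is $R$-robust, so $m_Y(1)\le m_X(1)$. For large $n$, the schedule $G$ satisfies these constraints with slack at least $\epsilon\Delta/2$.

A convex program with finite value and finitely many strictly feasible inequality constraints has Lagrange multipliers (Rockafellar, 1970, Theorem 28.2). Applying this to the image of $\mathcal Y_\epsilon$ in $\mathbb R^{n+1}$ gives $w_{n,j}\ge0$ with
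$$m_Y(1)+\sum_{j<n}w_{n,j}\big(m_Y(T_j)-T_{j+1}/R\big)\le m_X(1)\qquad(Y\in\mathcal Y_\epsilon).$$
Taking $Y=G$ gives $\sum_jw_{n,j}\le2/(\epsilon\Delta)$.

Let $w$ be a weak limit point of the measures $\sum_jw_{n,j}\delta_{T_j}$. The left limit $m_Y(T^-)$ is lower semicontinuous in $T$ and is at most $m_Y(T)$. Therefore
$$m_Y(1)+\int\big(m_Y(T^-)-T/R\big)\,dw\le m_X(1).\tag{3}$$
Taking $Y=X$ shows that $m_X(T^-)=T/R$ for $w$-almost every $T$.

Suppose that $w(\{s\})>0$. Apply Lemma 9 to $X$ with $z=s-\eta$ and $z'=s$, and then Lemma 8 with $\nu=\eta\pi_\eta/(s-\eta)$, where $\pi_\eta=\mathbb P[\ell(X,s+\eta)>\ell(X,s-\eta)]$. We obtain an $R$-robust $Y$ with
$$m_Y\ge m_X-O(\eta\pi_\eta)\ \text{ on }(0,1],\qquad m_Y(s^-)\ge m_X((s+\eta)^-)-O(\eta\pi_\eta).$$
By (3),
$$w(\{s\})\big(m_X((s+\eta)^-)-m_X(s^-)\big)\le O(\eta\pi_\eta).\tag{4}$$
Letting $\eta\to0$ shows that $m_X$ is continuous at $s$. Almost no run jumps at $s$, so $\pi_\eta\to0$ by Lemma 11. But $m_X(s^-)=s/R$, so the left side of (4) is at least $w(\{s\})\eta/R$. This is a contradiction.

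Hence $w$ is atomless. Monotone functions have countably many jumps, so the left limits in (3) can be dropped, which gives (2). □

### B.3 Proof of Theorem 3

Existence is part of Lemma 10. If no $\delta(R)$ exists, the same lemma yields an optimal $X$ with $\operatorname{nest}(X)=0$. We derive a contradiction.

**Step 1: almost surely, no contract starts at 0.** Otherwise, for some $t>0$, a run has a contract $(0,c)$ with $c>t$ with positive probability. Since there is no nesting, almost surely every contract completed by $t$ starts at 0. Let $\xi$ be the length of the contract starting at 0, or $0$ if there is none. Then $m_X(T)\le T\,\mathbb P[0<\xi\le T]=o(T)$ as $T\to0$, contrary to robustness.

By Lemma 11, on the event $\ell(X,1)>0$, the records completed by time 1 are therefore $(r_{j+1},r_j)$, $j\ge0$, with $1\ge r_0>r_1>\dots>0$. This event has positive probability.

**Step 2: finding a cheap window.** Let $S_0$ be the support of $r_0$, and let $S_1$ be the closure of the union of the supports of $r_j$, $j\ge1$. Choose $0<s_1<s_0$ with $s_1\in S_1$ and $s_0\in S_0$. Take $w$ from Lemma 12 with $\epsilon=s_1/2$.

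On an open subinterval of $(s_1,s_0)$ that avoids $S_0\cup S_1$, the function $m_X$ is constant. It equals $T/R$ at most once there, so the interval is $w$-null. Thus the continuous function $t\mapsto w([s_1,t])$ takes all its values on $[s_1,s_0]$ at points of $S_0\cup S_1$.

We can therefore go from $s_1$ to $s_0$ through finitely many increasing points of $S_0\cup S_1$, in steps of $w$-measure below $1/2$. Stopping at the first arrival in $S_0$, we find $t'<t$ with $t'\in S_1$, $t\in S_0$ and $w([t',t])<1/2$.

Let $Z,Z'$ be independent runs. For $j\ge1$, write
$$(u,a,c)=(r_2,r_1,r_0),\qquad (u',a',c',d')=(r'_{j+2},r'_{j+1},r'_j,r'_{j-1}).$$
Taking small neighborhoods of $t'$ and $t$, we can fix $j$ so that
$$E=\{\epsilon<c'<c,\ \ w([c',c])<1/2\}$$
has positive probability.

**Step 3: almost surely on $E$, we have $a'\le a<c'$.** The first inequality holds because there is no nesting.

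For the second, consider the event that $a\ge\epsilon$ and $w([a,c])<1/2$. On this event, merge $(u,a)$ and $(a,c)$ into one contract. This gains $a-u$ at time 1, loses at most $a-u$ on $[a,c)$, and loses nothing elsewhere. By (2), the event has probability zero. It contains $E\cap\{a\ge c'\}$, which proves the claim.

In the last two steps, we modify the pair $(Z,Z')$ on an event of positive probability, and let $Y$ execute one of the two runs by a fair coin. If $D$ is the change in the sum of their values of $\ell$, then $m_Y-m_X=\frac12\mathbb E[D]$.

**Step 4: the case $\mathbb P[E,\ a'<a]>0$.** On this event $u'\le u$ almost surely, since otherwise $u<u'<a'<a$ is a nesting. Apply Lemma 2. As $[c',c)\subseteq[\epsilon,1)$, we have $Y\in\mathcal Y_\epsilon$. Each modified pair satisfies
$$D(1)+\int D\,dw\ge\eta\big(1-2w([c',c])\big)>0.\tag{5}$$
This contradicts (2).

**Step 5: the case $\mathbb P[E,\ a'=a]>0$.** By independence, there is a fixed $s>0$ with $\mathbb P[E,\ a=a'=s]>0$. Then $m_X$ jumps at $s$. Hence there is $\zeta\in(0,1)$ such that $m_X(T)\ge T/R+\zeta$ on $[s,s+\eta]$ for all small $\eta$. In particular, this interval is $w$-null.

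Fix such an $\eta$ for which the event
$$E\cap\{a=a'=s,\ \ u<s-\eta,\ \ s+\eta<c'\}$$
has positive probability. On this event, with probability $\zeta$, move the completion time $s$ to $s-\eta$ in $Z$ and to $s+\eta$ in $Z'$. The effect is as follows.

- Before $s$, neither run loses.
- On $[s,s+\eta)$, we have $D\ge-2$, so $m_Y\ge m_X-\zeta\ge T/R$.
- On $[s+\eta,c')$, the run $Z$ loses at most $\eta$ and $Z'$ gains $\eta$.
- From $c'$ on, the estimates of Appendix B.1 apply unchanged.

So (1) holds outside a $w$-null interval on which robustness is preserved. Again $Y\in\mathcal Y_\epsilon$ and (5) holds, contradicting (2). □

## C Supplementary Material for Section 4

### C.1 A renewal identity

Put
$$\gamma=\frac R\alpha=\frac1{(1-q)^2},\qquad\theta=q(2-q)=1-\frac1\gamma,\qquad h=-\frac{\ln\theta}{\alpha}=1-\frac{\ln(2-q)}\alpha.$$
Then $0<\tau\le h<1$. The minimizer of $\Phi$ is $1.256\ldots$, so $q<0.29$. The quantity $Rh=\sum_{n\ge1}\gamma^{1-n}/n$ is decreasing in $q$, and equals $1.7072\ldots$ at $q=1/6$.

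Let $\sigma=\mathbf 1_{[0,1)}-\mathbf 1_{[1,2)}$, so that $\widetilde A=\sigma*A$. Define $k(x)=0$ outside $[0,2]$, and
$$k(x)=R\int_0^\infty\sigma(x+s)e^{-\alpha s}\,ds=\begin{cases}\gamma-(\gamma-1)e^{\alpha x}&0\le x\le1,\\ \gamma(q^2e^{\alpha x}-1)&1\le x\le2.\end{cases}$$
This function is positive on $[0,h)$ and negative on $(h,2)$. In the sense of distributions,
$$k'-\alpha k=\delta_0-R\sigma.\tag{6}$$
Convolution with $k$ is the usual way to extract an eigenmode of a delay equation (Hale & Verduyn Lunel, 1993).

Call a locally finite signed measure $\phi$ a *solution* if it has density $R(\sigma*\phi)$ on $(0,\infty)$. This is a Volterra equation, so any data on $(-\infty,0]$ extend to a unique solution. Put $K_\phi=(k*\phi)(0)$. By (6),
$$(k*\phi)(t)=K_\phi e^{\alpha t}\qquad(t\ge0).\tag{7}$$

For $0<s\le h$, define a kernel $\rho_s$ supported on $[0,2)$ as follows. For $x\in[0,1)$ and $z=e^{\alpha x}$,
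$$\rho_s(x)=(\gamma-1)(z-1)-2(qz)^\gamma\mathbf 1_{x\ge1-s},\qquad \rho_s(1+x)=\gamma-1-\gamma qz+(qz)^\gamma\mathbf 1_{x\ge1-s}.$$

Finally, let $\omega=\sqrt\gamma-2(1-1/\gamma)^{\gamma-1}>-1$. It is increasing in $q$, because $(1+1/y)^{-y}$ is decreasing in $y=\gamma-1$. At $q=1/6$, it equals $1.2-2(11/36)^{0.44}>0.01$.

**Lemma 13.** *For every solution $\phi$, every $t\ge0$ and every $0<s\le h$,*
$$e^{-Rs}(\sigma*\phi)(t+s)=(\rho_s*\phi)(t)+K_\phi e^{\alpha t}.\tag{8}$$
*Moreover, $\rho_h\ge\theta\min(\omega,0)$ on $[1-h,1)$, and $\rho_h\ge0$ elsewhere.*

*Proof.* Let $f=\sigma*\phi$. On $(0,\infty)$, we have $\phi=Rf\,dt$, and hence
$$d(e^{-Rt}f)=e^{-Rt}\big(-2\phi(dt-1)+\phi(dt-2)\big).\tag{9}$$
Integrate over $(t,t+s]$, and use (7) to write $f(t)=((\sigma-k)*\phi)(t)+K_\phi e^{\alpha t}$. Since $e^{-R(1-x)}=(qz)^\gamma$, this gives (8).

The condition $x\ge1-h$ is equivalent to $qz\ge\theta$. If it fails, then $\rho_h(x)\ge0$ and $\rho_h(1+x)=\gamma(\theta-qz)>0$. If it holds, then $\rho_h(1+x)\ge0$ by Bernoulli's inequality. On this range, $\rho_h(x)$ is concave in $z\in[2-q,1/q]$, with endpoint values $\theta\omega$ and $q/(1-q)$. □

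**Lemma 14.** *Let $q\ge1/6$, and let $\phi$ be a solution with $K_\phi\ge0$. Suppose that $\phi$ is a nonnegative multiple of $e^{\alpha t}dt$ on $(-\infty,-\tau)$ and is nonnegative on $[-\tau,0]$. Then $\phi\ge0$.*

*Proof.* Here $\rho_h\ge0$. By (8) with $s=h$ and induction, it suffices to prove nonnegativity on $(0,h]$. For this, use (8) with $t=0$. Since $\rho_s\ge\rho_h\ge0$ on $[0,1)$, the mass on $[-\tau,0]$ contributes nonnegatively. The remaining mass contributes a nonnegative multiple of
$$\int_\tau^1\big(\rho_s(x)+q\rho_s(1+x)\big)e^{-\alpha x}dx+q\int_0^\tau\rho_s(1+x)e^{-\alpha x}dx.$$

For $x\ge1-s$, both terms in the first bracket agree with those of $\rho_h$. For $x<1-s$, the bracket equals $\gamma q(1-q)(2z-2+q)>0$. So the first integral is nonnegative.

The second integral is at least
$$\frac{\gamma q}\alpha\big[(2-q)(1-e^{-\alpha\tau})-\alpha\tau\big].$$
The expression in square brackets is concave in $\tau$ and vanishes at $0$. At $\tau=h$, it equals $(2-q-Rh)/\gamma$, which is positive because $2-q>1.71>Rh$. □

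### C.2 Proof of Theorem 5

We have $B=R\widetilde B$ for $t\le-\tau$ and for $t>0$. On $[-\tau,0]$, we have $\widetilde B'(t)=k(t+\tau)/\gamma\ge0$, so the constraint of (P) holds there too. This also gives
$$J:=B(0^+)-1=\alpha\int_0^\tau k>0,\qquad\frac1{\chi(R)}=\tau+\frac{k(\tau)}R.\tag{10}$$

It remains to show that the solution $\phi=dB$ is nonnegative. Divergence of $B$ then follows: a bounded monotone $B$ has $\widetilde B\to0$, contradicting $R\widetilde B=B\ge1$.

Integration by parts gives
$$K:=K_\phi=B(0^+)+\int_0^2k'(x)B(-x)\,dx=R\tau+2k(\tau)-1-(R-\alpha)(1-\tau)e^{\alpha\tau}+Rq^2e^{\alpha\tau}.$$
Substituting $e^{\alpha\tau}=p/q$ yields $K=\gamma\,\Xi(p)\ge0$. For $q\ge1/6$, Lemma 14 finishes the proof.

Now let $q<1/6$. The monotonicity of $\omega$ and $\psi$, and their values at the endpoints, give the following bounds.

| Range of $q$ | $-\omega$ is at most | $\psi$ is at least |
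|---|---|---|
| $[1/7,1/6]$ | 0.08 | 0.047 |
| $[1/9,1/7]$ | 0.20 | 0.12 |
| $[1/15,1/9]$ | 0.41 | 0.26 |
| $(0,1/15]$ | 1 | 0.61 |

Thus $\tau=h$ and $K=\gamma\psi\ge\frac6{11}\omega^-$, where $\omega^-=\max(-\omega,0)$.

**The first interval.** Let $f=\sigma*\phi$, so that $f(0)=Rh-1$. By (9), the derivative of $e^{-Rt}f$ equals $-\alpha e^{(\alpha-R)t}\ge-\alpha$ on $(0,1-h)$, and is nonnegative on $(1-h,1)$. On $(0,1)$, we therefore have
$$e^{-Rt}f(t)\ge Rh-1-\ln(2-q)>0.707-\ln2>0.$$

**The induction step.** Suppose that $\phi\ge0$ on $(-\infty,t]$, where $t\ge0$. We show that $f(t+h)\ge0$.

Let $N(s)=e^{-\alpha s}B(s^+)$, which is at most $1/\theta$ for $s<0$. For $s\ge0$, integrating (7) by parts gives
$$N(s)=K+(R-\alpha)\int_0^1N(s-x)\,dx-Rq^2\int_1^2N(s-x)\,dx.$$
The coefficient $R-\alpha=-q\ln q\cdot(2-q)/(1-q)^2$ is increasing on $(0,1/6]$ and is below $0.8$ at $q=1/6$. Taking suprema, we get $N\le M:=\max(1/\theta,5K)$ on $(-\infty,t]$.

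The negative part of $\rho_h$ acts only on $(t-1,t-1+h]$. This interval has $\phi$-mass at most $Me^{\alpha t}/(2-q)\le\frac6{11}Me^{\alpha t}$. By Lemma 13,
$$e^{-Rh-\alpha t}f(t+h)\ge K-\tfrac6{11}\,\omega^-\max(1,5\theta K)\ge0.$$
The last step uses $K\ge\frac6{11}\omega^-$, $\omega^-\le1$ and $\theta\le\frac{11}{36}$. Induction in steps of $h$ gives $\phi\ge0$. □

### C.3 Proof of Theorem 6

We first bound the growth of primal and dual solutions.

**Lemma 15.** *(i) If a contract function satisfies $A\le R\widetilde A$, then $k*A\ge0$, and $A(t)=O(e^{\beta t})$ as $t\to-\infty$.*

*(ii) If $\phi\ge0$ is a solution with $K_\phi=0$, then $\phi([t,t+1])=O(e^{\beta t})$ as $t\to\infty$.*

*Proof.* Testing (6) against $e^{-\beta x}$ gives $\int e^{-\beta x}k(x)\,dx=0$. Since $k$ changes sign once, the continuous function $\kappa(x)=\int_0^xe^{\beta(x-s)}k(s)\,ds$ is positive on $(0,2)$ and zero elsewhere. It satisfies $\kappa'-\beta\kappa=k$.

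For (i), let $F=k*A$ and $H=\kappa*A\ge0$. By (6), $e^{-\alpha t}F$ is nonincreasing. Also, $(e^{-\beta t}H)'=e^{-\beta t}F$. If $F$ were negative somewhere, this derivative would tend to $-\infty$, and $H$ would become negative. So $F\ge0$, and $e^{-\beta t}H$ is nondecreasing. The growth bound follows from $A(t-2)\int\kappa\le H(t)$.

For (ii), equation (7) shows that $e^{-\beta t}(\kappa*\phi)(t)$ is constant for $t>0$, and $\kappa$ has a positive minimum on $[\frac12,\frac32]$. □

Fix $R$ with $q\ge1/6$, that is, $R\le1.44\ln6=2.5801\ldots$.

**The dual solution.** Let $\phi$ be the solution with density $k(\tau)\alpha e^{\alpha(t+\tau)}$ on $(-\infty,-\tau)$, an atom $J$ at $-\tau$, and no mass on $(-\tau,0]$. Comparing with $dB$,
$$K_\phi=k(\tau)(K-J)+Jk(\tau)=k(\tau)K=0,$$
because either $\tau=h$ or $\Xi(p)=0$. By Lemma 14, $\phi\ge0$.

Let $v$ be the image of $\phi$ under $t\mapsto-\tau-t$, and put $U(t)=\int\sigma(s-t)\,v(ds)$. The measure $v$ has:

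- density $RU\ge0$ on $(-\infty,-\tau)$;
- no mass on $[-\tau,0)$, and an atom $J$ at $0$;
- density $k(\tau)\alpha e^{-\alpha t}$ on $(0,\infty)$.

For $t\le0$, the last part contributes $k(\tau)k(-t)/\gamma$ to $U(t)$. Hence $U(t)=J+k(\tau)k(-t)/\gamma\ge0$ on $(-\tau,0)$, and (10) gives $\int_{-\tau}^0U=J/\chi(R)$.

**Weak duality.** Let $A$ be feasible for (P) with a parameter $R'\in(R^*,R)$. It is also feasible for $R$, so $k*A\ge0$. The smaller root $\beta'$ of $\Phi(x)=R'$ exceeds $\beta$. By Lemma 15(i) for $R'$ and Lemma 15(ii) for $R$, the integrals below converge absolutely. Fubini's theorem gives
$$J\widetilde A(0)+\int_{-\infty}^{-\tau}R\widetilde A\,U=\int_{(-\infty,0]}\widetilde A\,dv=\int_{-\infty}^0AU-\frac{k(\tau)}\gamma(k*A)(0).$$
Using $R\widetilde A\ge A$, and $A\le1$ on $[-\tau,0]$, we obtain
$$J\widetilde A(0)\le\int_{-\tau}^0AU\le\frac J{\chi(R)}.$$

For $R'\le2.58$, let $R\downarrow R'$. By continuity of $\chi$, we get $\widetilde A(0)\le1/\chi(R')$. Theorem 5 shows that this value is attained. □

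### C.4 Proof of Theorem 7

Let $0<s<\varepsilon<\min(1-\tau,\frac12)$. Let $Z$ and $Z'$ be the runs of $X_B$ with shifts $s$ and $-s$. Set
$$c=pe^{\alpha s},\quad c'=pe^{-\alpha s},\quad(a,u)=(qc,q^2c),\quad(a',u')=(qc',q^2c'),\quad d'=B(-s).$$
Both runs are geometric up to $c$ and $c'$ respectively. The next completion time of $Z$ is $B(s)>1$, by (10). Since $c'<1/(2-q)$, we have $d'=\min(1,c'/q)>(2-q)c'$, so $(c',d')$ is a record.

Lemma 2 therefore applies with $\eta=2pq\sinh(\alpha s)$, and its exchange is exactly the reflection defining $Y_\varepsilon$. Put
$$g=\int_0^\varepsilon2pq\sinh(\alpha s)\,ds=\alpha pq\,\varepsilon^2+O(\varepsilon^4),\qquad z=pe^{-\alpha\varepsilon},\qquad z'=pe^{\alpha\varepsilon}.$$
By Theorem 5 and (1),
$$m_{Y_\varepsilon}(1)\ge\frac1{\chi(R)}+g,\qquad m_{Y_\varepsilon}(T)\ge\frac TR-2g\,\mathbf 1_{[z,z']}(T).$$

Apply Lemma 9 with $\eta=2Rg$. The reflection preserves the intensity $dT/(\alpha T)$ of completion times on $(0,1)$. So, for small $\varepsilon$,
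$$\pi\le\frac1\alpha\ln\frac{z'+\eta}{z}=O(\varepsilon).$$
The resulting schedule $Y'$ satisfies
$$m_{Y'}(T)\ge\frac TR-\eta\pi\,\mathbf 1_{T\ge z},\qquad m_{Y'}(1)\ge\frac1{\chi(R)}+g-\eta\pi.$$
Finally, apply Lemma 8 with $\nu=\eta\pi/z$. Since $\eta\pi=O(\varepsilon^3)$, we obtain an $R$-robust $Y$ with $m_Y(1)\ge1/\chi(R)+g-O(\varepsilon^3)$. □
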